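\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbb{R}}
\def\btheta{\boldsymbol{\theta}}
\def\bPsi{\boldsymbol{\Psi}}
\def\bxi{\boldsymbol{\xi}}
\def\z{\mathtt z}
\def\a{\mathfrak a}
\def\s{\mathfrak s}
\def\e{\mathfrak e}
\def\eps{\varepsilon}
\def\K{\mathcal K}
\def\Pol{\mathcal P}
\def\Im{\operatorname{Im}}
\def\tilde{\widetilde}
\numberwithin{equation}{section}

\begin{document}

\title{Local log-density estimation with nearly as many parameters as
observations. Fisher and Wilks-type theorems.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dovgal (2016) proved finite-sample Fisher and Wilks theorems for Loader's local
log-density estimator. For a polynomial basis of size $p$ and effective sample
size $N$, the remainder there is of order $p^3/\sqrt N$. We sharpen the Fisher
theorem for every basis and dimension. For polynomials the remainder becomes
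$p\sqrt{\log p}/\sqrt N$, and we show that it cannot be smaller than
$p/\sqrt N$.

Our main result passes this square-root barrier for the value of the log-density
at a point. In dimension one, the Fisher and Wilks expansions for that value hold
with remainder $\sqrt{p\log^5N/N}$ plus a bias term. This gives
likelihood-based confidence intervals up to $p=o(N/\log^5N)$. Both the range of
$p$ and the uniform error of the expansion around the point are optimal up to
logarithmic factors.
\end{abstract}

\section{Introduction}

A local polynomial fit becomes more flexible when the window shrinks or the
degree grows. Model selection has to weigh one against the other, so it needs a
theory that survives large degrees. Consider Loader's estimator \cite{Loader}
with $p$ coefficients, bandwidth $h$ and effective sample size $N=nhf(x_0)$. Its
asymptotic theory \cite{Loader,HJ,SZD} keeps $p$ fixed. Dovgal \cite{Dovgal}
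obtained finite-sample Fisher and Wilks theorems by the method of Spokoiny
\cite{Sp12}. For one-dimensional polynomials their remainder is of order
$p^3/\sqrt N$, which is small when $p\ll N^{1/6}$.

Later general theory does better. Theorem 2.4 of Spokoiny \cite{Sp24} has
remainder of order $\tau_3p$ when $\tau_3\sqrt p$ is small, where $\tau_3$ bounds
the third derivative of the expected likelihood; see \cite{OB} for related
self-concordance bounds. For polynomials, in the metric of the information
matrix, $\tau_3$ is of order $p/\sqrt N$. This gives the remainder $p^2/\sqrt N$
under $p^3\lesssim N$. Barron and Sheu \cite{BS} likewise assume $p^3/n\to0$ in
their Kullback--Leibler bound for polynomial families. Pointwise normality is
known for log-splines \cite{Stone,HAL}; in Stone's theorem the dimension stays
below $\sqrt n$. Portnoy \cite{Portnoy} showed that a general exponential family
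may need $p^2/n\to0$ even for one coordinate; see also \cite{AS}.

We make two improvements. First, we reduce the remainder in the Fisher theorem of
\cite{Dovgal}, for any basis, kernel and dimension. For polynomials we reach
$p\sqrt{\log p}/\sqrt N$ and prove a lower bound $p/\sqrt N$. So the expansion of
the whole parameter vector stops near $p=\sqrt N$.

Second, and mainly, the estimate $\tilde f$ of the density is not subject to this
limit. If $\log f$ is within $\beta$ of a polynomial of degree less than $p$,
then on the inner half of the window, with high probability,
\begin{equation}
\log\tilde f-\log f=\text{linear term}
+O\Big(\frac pN\log^{5/2}N+\beta\log N\Big)\enspace.
\end{equation}
The linear term is of size $\sqrt{p/N}$. A Wilks theorem for $f(x_0)$ follows.
With the indicator kernel it gives confidence intervals that involve no unknown
quantities, a goal left open in \cite{Dovgal}. We know of no earlier pointwise
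expansion for polynomial families with $p\gg\sqrt N$. This second result is
restricted to dimension one and to kernels bounded below on the window. Its
constants and logarithmic powers are not optimized.

The difficulty lies at the ends of the window. A polynomial of degree $p$ that is
bounded at $N$ equispaced points can reach $\exp(cp^2/N)$ between them
\cite{CR}. We therefore do not localize the estimator in the parameter space. We
let it form spikes near the ends, and use Cauchy transforms to show that they
barely affect the interior. Several tools are borrowed. Moment matching is the
starting point of \cite{BS}. Binomial amplification of polynomials is standard
\cite{BNRW}. The auxiliary function in lemma \ref{lemma:cauchy} is a Szeg\H{o}
function, used as in Riemann--Hilbert analysis \cite{Deift}. The descent to the
real axis in theorem \ref{theorem:fisher} follows the pattern of local laws for
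random matrices \cite{ESY}.

\subsection{Key objects and estimation procedure}

Let $X_1,\dots,X_n\in\R^d$ be independent with density $f$, and put
$T_i=(X_i-x_0)/h$. For a kernel $0\le K\le1$ supported in $[-1,1]^d$ and a basis
$\bPsi=(\psi_0,\dots,\psi_{p-1})^\top$ with $\psi_0\equiv1$, let
\begin{equation}
L(\btheta)=\sum_{i=1}^nK(T_i)\bPsi(T_i)^\top\btheta
-nh^d\int K\exp(\bPsi^\top\btheta)\,dt\enspace.
\end{equation}
As in \cite{Dovgal}, $\tilde\btheta$ maximizes $L$, $\btheta^*$ maximizes $\E L$,
$D_n^2=-\nabla^2\E L(\btheta^*)$ and $\bxi=D_n^{-1}\nabla L(\btheta^*)$.

Outside section \ref{section:vector} we take $d=1$ and $\psi_j(t)=t^j$. Put
$f_0=f(x_0)>0$ and $N=nhf_0$. On $[-1,1]$ define
\[
w(t)=\frac{K(t)f(x_0+ht)}{f_0},\qquad d\mu=w\,dt,\qquad
\mu_n=\frac1N\sum_{i=1}^nK(T_i)\delta_{T_i}\enspace,
\]
so that $\E\mu_n=\mu$. Let $\Pol_m$ be the space of polynomials of degree less
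than $m$. Let $P_j$ be the orthonormal polynomials of $\mu$, and put
$\K(t,s)=\sum_{j<p}P_j(t)P_j(s)$ and $\kappa=\K(0,0)$. The \emph{linear term} and
the \emph{score at the point} are
\begin{equation}
g(t)=\int\K(t,s)\,d(\mu_n-\mu)(s),\qquad \xi_0=\sqrt{N/\kappa}\;g(0)\enspace.
\end{equation}
If the model is exact on the window, then $g=\bPsi^\top D_n^{-1}\bxi$.

Fix any deterministic $\btheta^\bullet$, and let
$b(t)=\bPsi(t)^\top\btheta^\bullet-\log f(x_0+ht)$ and $\beta=\|b\|_\infty$.
Sup-norms are taken over $[-1,1]$. For $\z\ge1$ put
\begin{equation}
\ell=\z+\log N,\qquad \eps=\frac{p\,\ell^{5/2}}N+\beta\ell,\qquad
\diamondsuit=\eps\sqrt{\frac Np}
=\sqrt{\frac{p\,\ell^5}N}+\beta\ell\sqrt{\frac Np}\enspace.
\end{equation}
The \emph{tilted likelihood} is
\begin{equation}
Q_\lambda(u)=\int u\,d\mu_n+\lambda u(0)-\int e^{u+b}d\mu,\qquad u\in\Pol_p\enspace.
\end{equation}
For $u=\bPsi^\top(\btheta-\btheta^\bullet)$ we have
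$L(\btheta)=NQ_0(u)+\mathrm{const}$. Nonzero $\lambda$ is needed only for the
Wilks theorem. If $Q_\lambda$ has a maximizer $u_\lambda$, it is unique, and
\begin{equation}\label{eq:r0}
r_0=e^{u_\lambda+b}\mu-\mu_n-\lambda\delta_0
\quad\text{satisfies}\quad\int q\,dr_0=0,\qquad q\in\Pol_p\enspace.
\end{equation}

We also write $I=[-\frac34,\frac34]$, $\sigma(t)=\sqrt{1-t^2}$,
$\bar\sigma=\max(\sigma,1/p)$, $R(x)=e^x-1-x$ and $\Lambda(x)=x(e^x-1)$. For
real $x$,
\begin{equation}\label{eq:elem}
\Lambda\ge0.6\min(x^2,|x|),\quad 0\le R\le\Lambda,\quad
|x|+|e^x-1|\le C\big(\sqrt\Lambda+\Lambda\big)\enspace.
\end{equation}
Positive constants $C,c$ may change from line to line. They depend only on the
number $A$ from section \ref{section:level2}.

\subsection{Structure of the article}

We keep the two levels of \cite{Dovgal}. Section \ref{section:level1} lists the
properties of a sample that the proofs use. Section \ref{section:level2} lists
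the assumptions on the model. The theorems are proved in section
\ref{section:theorems}. Section \ref{section:check} shows, without using them,
that level 2 implies level 1 with high probability. The appendix contains facts
on polynomials and an inequality for Cauchy transforms.

\section{Conditions, Level 1}\label{section:level1}

These conditions refer to a fixed sample and a fixed $\lambda$.

\subsection{Representation Condition}

The first condition replaces $\mu_n$ by a measure with the same moments. That
measure keeps the observations near $\pm1$ and is almost smooth elsewhere.

\begin{description}
\item[$(\mathcal R)$] There are sets $B\subset E\subset[-1,1]\setminus I$, a
function $0\le\rho\le1$ with $\rho(0)=0$, and polynomials $g^-\in\Pol_p$ and
$g^+$ with the following properties.
\begin{enumerate}
\item The measure $\tau=\rho\mu_n+(1-\rho+g^+)\mu$ satisfies
$\int q\,d\tau=\int q\,d\mu_n+\lambda q(0)$ for $q\in\Pol_p$.
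\item We have $\mu(E)\le C\eps^2$, and $\rho\le N^{-30}$ off $E$. On $B$,
$\rho=1$ and $|g^\pm|\le1$. Off $B$, $|g^\pm|\le(1-\rho)/20$.
\item We have $\int[(g^-)^4+(g^+-g^-)^2]\,d\mu\le C\eps^2$. On $I$,
\[
(g^-)^2+|g^\pm-g-\lambda\K(\cdot,0)|\le C\eps/\ell\enspace.
\]
\end{enumerate}
\end{description}

\subsection{Growth Condition}

\begin{description}
\item[$(\mathcal G)$] The maximizer $u=u_\lambda$ exists and $\mu_n[-1,1]\le C$.
Moreover $|u|+|u'|\le N^7$ on $I$, and $|g^+u|\le1$ on $B$.
\end{description}

These crude bounds serve only to discard very small terms.

\subsection{Edge Condition}

\begin{description}
\item[$(\mathcal E)$] For every $1$-Lipschitz $\phi\colon[-1,1]\to[0,1]$,
\[
\int\rho\,d|r_0|\le C\eps^2,\qquad
\int\phi\rho\,u_\lambda\,dr_0\ge-C\eps^2\enspace.
\]
\end{description}

The second inequality expresses a cancellation. The height of a spike of
$u_\lambda$ at an observation is not much above its mean under the fitted
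density.

\section{Constants, Level 2}\label{section:level2}

\subsection{Bounded Oscillation Condition}

There is $A\ge1$ such that for $s,t\in[-1,1]$
\begin{equation}\label{eq:osc}
K(t)\ge A^{-1},\qquad A^{-1}\le w(t)\le A,\qquad|w(s)-w(t)|\le A|s-t|\enspace.
\end{equation}
The indicator kernel with a positive Lipschitz density is an example. Neither the
oscillation of $f$ nor the bandwidth has to be small.

\subsection{Small Bias and Effective Sample Size Conditions}

For a sufficiently small $c_0=c_0(A)>0$,
\begin{equation}\label{eq:size}
\beta\ell^2\le c_0,\qquad N\ge3,\qquad p\,\ell^{7/2}\le c_0N\enspace.
\end{equation}
Then $1/N\le\eps/\ell$ and $\eps\ell\le2c_0$. The constant $c_0$ is chosen last,
so $N$ and $\ell$ may be assumed larger than any given constant.

Lemmas \ref{lemma:noise}--\ref{lemma:edge} show that under (\ref{eq:osc}) and
(\ref{eq:size}) there is an event $\Omega(\z)$, of probability at least
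$1-e^{-\z}$, on which $(\mathcal R)$, $(\mathcal G)$ and $(\mathcal E)$ hold for
all
\begin{equation}
|\lambda|\le\lambda_0:=\big(|g(0)|+\sqrt{p/N}\big)/\kappa\enspace.
\end{equation}

\section{Main Theorems}\label{section:theorems}

\subsection{Concentration Result}

\begin{theorem}\label{theorem:concentration}
Assume (\ref{eq:osc}) and (\ref{eq:size}), and let $(\mathcal R)$,
$(\mathcal G)$, $(\mathcal E)$ hold for some $\lambda$. Put $v=u_\lambda-g^-$ and
$r=e^{u_\lambda+b}\mu-\tau$. Then
\begin{equation}\label{eq:energy}
\int(1-\rho)\Lambda(v)\,d\mu\le C\eps^2,\qquad\int d|r|\le C\eps\enspace,
\end{equation}
and for every Lipschitz $\phi\colon[-1,1]\to\mathbb C$,
\begin{equation}\label{eq:weak}
\Big|\int\phi v\,dr\Big|\le C\eps^2\big(\|\phi\|_\infty+\mathrm{Lip}\,\phi\big)\enspace.
\end{equation}
\end{theorem}

\begin{remark}
The estimator concentrates around the random polynomial $g^-$, in a loss that
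ignores $B$. No bound on $\|D_n(\tilde\btheta-\btheta^*)\|$ is claimed or used.
\end{remark}

\begin{proof}
Put $y=g^-+b$ and $\e=(1-\rho)(e^y-1)-g^+$. Since $\rho(0)=0$,
\begin{equation}\label{eq:split}
r=\rho r_0+\big[(1-\rho)e^y(e^v-1)+\e\big]\mu\enspace.
\end{equation}
Off $B$ we have $|y|\le0.1$, so $e^y\ge0.9$ and $|\e|\le(1-\rho)/5$. On $B$ we
have $\e=-g^+$, so $|\e|\le1$, and $|\e v|\le2$ by $(\mathcal G)$. Off $E$,
$|\e|\le y^2+\beta+|g^+-g^-|+N^{-30}$. Hence $\int\e^2d\mu\le C\eps^2$.

Everywhere on $[-1,1]$,
\[
|\e v|\le0.4(1-\rho)\Lambda(v)+3\e^2+2\cdot\mathbf 1_E\enspace.
\]
This is clear on $B$, and on $E$ where $|v|\le1$. Off $B$ where $|v|\ge1$, it
follows from $|\e|\le(1-\rho)/5$ and (\ref{eq:elem}). Off $E$ where $|v|\le1$,
use $|\e v|\le v^2/12+3\e^2$.

Let $\phi\colon[-1,1]\to[0,1]$ be $1$-Lipschitz. Condition $(\mathcal E)$ and
$|g^-|\le1$ give $\int\phi\rho v\,dr_0\ge-C\eps^2$. Therefore
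\begin{equation}\label{eq:positive}
\int\phi v\,dr\ge\frac12\int\phi(1-\rho)\Lambda(v)\,d\mu-C\eps^2\enspace.
\end{equation}
By (\ref{eq:r0}) and $(\mathcal R)$, $r$ annihilates $\Pol_p$, so
$\int v\,dr=0$. Taking $\phi=1$ proves the first bound in (\ref{eq:energy}). The
second follows from (\ref{eq:split}), (\ref{eq:elem}), $(\mathcal E)$ and the
Cauchy--Schwarz inequality.

For real $\phi$ with $\|\phi\|_\infty+\mathrm{Lip}\,\phi\le1$, apply
(\ref{eq:positive}) to $(1\pm\phi)/2$. This gives
$\pm\int\phi v\,dr\ge-C\eps^2$, and (\ref{eq:weak}) follows by linearity.

\textbf{Theorem \ref{theorem:concentration} is proved.}
\end{proof}

\subsection{Fisher Theorem}

\begin{theorem}\label{theorem:fisher}
Assume (\ref{eq:osc}) and (\ref{eq:size}). With probability at least $1-e^{-\z}$
the estimator $\tilde\btheta$ exists and
\begin{equation}\label{eq:fisher}
\sup_{|t|\le1/2}\big|\bPsi(t)^\top\tilde\btheta-\log f(x_0+ht)-g(t)\big|
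\le C\Big(\frac{p\,\ell^{5/2}}N+\beta\ell\Big)\enspace.
\end{equation}
In particular,
\begin{equation}
\big|\sqrt{N/\kappa}\,\big(\tilde\theta_0-\log f(x_0)\big)-\xi_0\big|
\le C\diamondsuit\enspace.
\end{equation}
\end{theorem}

\begin{remark}
The expansion is centered at the true log-density, so it includes a bias bound.
After replacing $\z$ by $\z+\log N$, it holds simultaneously for all admissible
degrees, by the union bound.
\end{remark}

\begin{proof}
We show that on $\Omega(\z)$, for all $|\lambda|\le\lambda_0$,
\begin{equation}\label{eq:tilted}
|u_\lambda(x)+b(x)-g(x)-\lambda\K(x,0)|\le C\eps,\qquad|x|\le1/2\enspace.
\end{equation}
The theorem is the case $\lambda=0$, since $\kappa\ge cp$ by lemma
\ref{lemma:poly}. By $(\mathcal R)$ it suffices to prove $|v(x)|\le C\eps$.

\emph{The measure $r$ on $I$.} With $y=g^-+b$ and $\e'=e^y-1-g^+$,
\[
r=\big[e^y(e^v-1)+\e'\big]\mu+r_1,\qquad r_1=\rho(\mu-\mu_n)\enspace.
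\]
On $I$ we have $y^2+|\e'|\le C\eps/\ell$. By $(\mathcal G)$ and Markov's
inequality (\ref{eq:markov}) for $g^-$, also $|v|+|v'|\le2N^7$ on $I$. Hence
$\int_I(1+|v|)\,d|r_1|\le N^{-22}$. By (\ref{eq:elem}),
\[
|e^y(e^v-1)-v|\le|e^y-1|\,|e^v-1|+R(v)\le C\big(y^2+\Lambda(v)\big)\enspace.
\]
So, as measures on $I$,
\begin{align}
|r-v\mu|&\le C\big(\Lambda(v)+\eps/\ell\big)\mu+|r_1|\enspace,\label{eq:loc1}\\
vr&\ge\big(\tfrac12\Lambda(v)-C\eps^2\big)\mu-|vr_1|\enspace.\label{eq:loc2}
\end{align}

\emph{An inequality at each scale.} Let
$H(\zeta)=\pi^{-1}\int(t-\zeta)^{-1}dr(t)$. The measure $r$ annihilates the
polynomial $(v(t)-v(\zeta))/(t-\zeta)$. Therefore
\begin{equation}\label{eq:commute}
v(\zeta)H(\zeta)=\frac1\pi\int\frac{v(t)\,dr(t)}{t-\zeta}\enspace.
\end{equation}
By theorem \ref{theorem:concentration}, the hypothesis of lemma
\ref{lemma:cauchy} holds with $\delta=C\eps$.

Fix $|x|\le1/2$. For $\zeta=x+i\eta$ with $\eta_0:=N^{-10}\le\eta\le0.1$, let
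$\Pi_\zeta(t)=\eta/(\pi|t-\zeta|^2)$ be the Poisson kernel, and put
\[
V(\eta)=\int_I\Pi_\zeta\,\Lambda(v)\,dt,\qquad
J(\eta)=\int_I\frac{\Lambda(v)}{|t-\zeta|}\,dt\enspace.
\]
The imaginary part of (\ref{eq:commute}) is $\int\Pi_\zeta v\,dr$. Take a fixed
Lipschitz cutoff $0\le\psi\le1$, equal to $1$ on $[-0.7,0.7]$ and to $0$ outside
$I$. The function $(1-\psi)\Pi_\zeta$ and its Lipschitz constant are bounded by
$C$. Apply (\ref{eq:weak}) to this function, and (\ref{eq:loc2}) to
$\psi\Pi_\zeta$. Since $\int_I\Lambda(v)\,dt\le C\eps^2$, we obtain
\[
V(\eta)\le C|v(\zeta)H(\zeta)|+C\eps^2\enspace.
\]

Now use lemma \ref{lemma:cauchy} with $\gamma=w(x)$. By (\ref{eq:elem}),
$\int_I\Pi_\zeta|v|\,dt\le C(\sqrt V+V)$. By (\ref{eq:loc1}) and the Lipschitz
property of $w$,
\[
\int_I\frac{|dr-w(x)v\,dt|}{|t-\zeta|}
\le CJ+\frac{C\eps}\ell\log\frac1\eta+\frac{N^{-22}}\eta+A\int_I|v|\,dt
\le C(J+\eps)\enspace.
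\]
Consequently
\[
V\le C\eps^2+C\big(\eps+\sqrt V+V\big)(\eps+J)\enspace.
\]
As $\eps$ is small, this yields the implication
\begin{equation}\label{eq:step}
J(\eta)\le\eps\quad\Longrightarrow\quad V(\eta)\le C\eps^2\enspace.
\end{equation}

\emph{Descent to the axis.} We have
$|t-\zeta|^{-1}\le5\int_\eta^\infty((t-x)^2+s^2)^{-1}ds$, as is seen by keeping
only $|t-\zeta|\le s\le2|t-\zeta|$. Hence
\begin{equation}\label{eq:JV}
J(\eta)\le C\eps^2+C\int_\eta^{0.1}V(s)\,\frac{ds}s\enspace.
\end{equation}
The function $J$ is continuous and nonincreasing, and $J(0.1)<\eps$. Suppose
$J(\eta)=\eps$ for some $\eta\ge\eta_0$. Then (\ref{eq:step}) applies on
$[\eta,0.1]$, and (\ref{eq:JV}) gives $\eps\le C\ell\eps^2$. This contradicts
$\eps\ell\le2c_0$. So $J(\eta_0)<\eps$ and $V(\eta_0)\le C\eps^2$.

The interval $|t-x|\le\eta_0$ has Poisson mass $1/2$. It therefore contains a
point where $\Lambda(v)\le C\eps^2$, and there $|v|\le C\eps$. Since
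$|v'|\le2N^7$, we conclude that $|v(x)|\le C\eps$.

\textbf{Theorem \ref{theorem:fisher} is proved.}
\end{proof}

\subsection{Wilks Theorem}

Define the profile likelihood ratio
$W(a)=\sup_{\btheta}L(\btheta)-\sup_{\theta_0=a}L(\btheta)$. Put $W=\infty$ if
$\tilde\btheta$ does not exist.

\begin{theorem}\label{theorem:wilks}
Assume (\ref{eq:osc}), (\ref{eq:size}) and $\diamondsuit\le c$ for a small
$c=c(A)$. With probability at least $1-e^{-\z}$,
\begin{equation}\label{eq:wilks}
\Big|\sqrt{2W(\log f_0)}-|\xi_0|\Big|\le C\diamondsuit\enspace.
\end{equation}
For the indicator kernel and $\z=\log N$,
\begin{equation}\label{eq:chi}
\sup_x\big|\P\big(2W(\log f_0)\le x\big)-\P(\chi_1^2\le x)\big|
\le C\big(\diamondsuit+hf_0/p\big)\enspace.
\end{equation}
\end{theorem}

\begin{remark}
Let $x$ be a quantile of $\chi^2_1$. Then $\{e^a\colon2W(a)\le x\}$ is a
confidence interval for $f(x_0)$, with coverage error bounded by (\ref{eq:chi}).
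For example, fix $h$ and let $\log f$ be merely Lipschitz. Jackson's theorem gives
$\beta=O(1/p)$, so the error tends to zero throughout
$N^{1/3}\log N\le p=o(N/\log^5N)$. This whole range lies beyond $p^3\lesssim N$.
\end{remark}

\begin{proof}
Work on $\Omega(\z)$. For $|\lambda|\le\lambda_0$ let
$\Phi(\lambda)=Q_\lambda(u_\lambda)+\lambda b(0)$. This function is convex, as a
maximum of affine functions. The Hessian of $Q_\lambda$ is negative definite, so
$u_\lambda$ is smooth in $\lambda$ and $\Phi'(\lambda)=u_\lambda(0)+b(0)$. By
(\ref{eq:tilted}),
\begin{equation}\label{eq:Phi}
|\Phi'(\lambda)-g(0)-\lambda\kappa|\le\eps':=C\eps\le\sqrt{p/N}\enspace.
\end{equation}
Thus $\Phi'(-\lambda_0)\le0\le\Phi'(\lambda_0)$, and $\Phi'(\lambda_*)=0$ for some
$|\lambda_*|\le\lambda_0$.

The constraint $\theta_0=\log f_0$ reads $u(0)+b(0)=0$. The polynomial
$u_{\lambda_*}$ satisfies it, and hence maximizes $Q_0$ under it. Therefore
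\[
W(\log f_0)/N=\Phi(0)-\Phi(\lambda_*)
=\max_{|\lambda|\le\lambda_0}\big[\Phi(0)-\Phi(\lambda)\big]\enspace.
\]
By (\ref{eq:Phi}), the bracket differs from $-\lambda g(0)-\kappa\lambda^2/2$ by at
most $\eps'|\lambda|$. Maximizing the two bounds gives
\[
\frac{(|g(0)|-\eps')_+^2}{2\kappa}\le\frac{W(\log f_0)}N
\le\frac{(|g(0)|+\eps')^2}{2\kappa}\enspace,
\]
which implies (\ref{eq:wilks}).

For the indicator kernel, $\int\K(0,\cdot)\,d\mu=1$ and
$\int\K(0,\cdot)^2d\mu=\kappa$ give $\mathrm{Var}\,\xi_0=1-hf_0/\kappa$. We may
assume this is at least $1/2$, since otherwise (\ref{eq:chi}) is trivial. By lemma
\ref{lemma:poly}, $\xi_0$ is a sum of independent centered terms bounded by
$C\sqrt{p/N}$. The Berry--Esseen theorem puts it within Kolmogorov distance
$C(\sqrt{p/N}+hf_0/p)$ of $\mathcal N(0,1)$. Combine this with (\ref{eq:wilks})
and the boundedness of the normal density.

\textbf{Theorem \ref{theorem:wilks} is proved.}
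\end{proof}

\subsection{Fisher Theorem for the Whole Vector}\label{section:vector}

Here the dimension, the kernel and the bounded basis are arbitrary, and section
\ref{section:level2} is not assumed. Suppose that $\btheta^*$ exists and $D_n$ is
invertible. On $[-1,1]^d$ put
\begin{gather*}
d\mu^*=nh^dK\exp(\bPsi^\top\btheta^*)\,dt,\qquad
\varkappa=\bPsi^\top D_n^{-2}\bPsi\enspace,\\
\bar\varkappa=\sup\varkappa,\qquad\s^2=\int\varkappa^2d\mu^*\enspace.
\end{gather*}
Since $\int\varkappa\,d\mu^*=p$, we have $\s\le\sqrt{p\bar\varkappa}$.

\begin{theorem}\label{theorem:vector}
Let $K(t)f(x_0+ht)\le\a^2\exp(\bPsi(t)^\top\btheta^*)$ on $[-1,1]^d$, with
$\a\ge1$. Let $\z\ge1$ and
$140\,\a^2\z\sqrt{\bar\varkappa}\max(\s,\sqrt{\bar\varkappa})\le1$. With
probability at least $1-e^{-\z}$, $\tilde\btheta$ exists and
\begin{equation}
\|D_n(\tilde\btheta-\btheta^*)-\bxi\|\le126\,\a^2\z\,\s\enspace.
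\end{equation}
\end{theorem}

\begin{remark}
The constant $\a$ is the one estimated in \cite[Lemma 1]{Dovgal}, and the proof of
Lemma 2 there bounds $\bar\varkappa$. In these terms the remainder of
\cite{Dovgal} is of order $\a^2p(p+\z)\sqrt{\bar\varkappa}$. Ours is at most of
order $\a^2\z\sqrt{p\bar\varkappa}$.

Take one-dimensional polynomials with
$A^{-1}\le K\exp(\bPsi^\top\btheta^*)/f_0\le A$. Comparison with the Legendre
weight gives $\varkappa\le Cp/(N\bar\sigma)$. The remainder is then
$C\a^2\z\,p\sqrt{\log(2p)/N}$, provided $\a^2\z\,p^2\sqrt{\log2p}\le cN$.
\end{remark}

\begin{proof}
We use the usual concavity argument \cite{Sp12,Dovgal}, but around the Newton
point $\btheta_1=\btheta^*+D_n^{-1}\bxi$. In this proof
$g=\bPsi^\top D_n^{-1}\bxi$.

For fixed $t$, $g(t)$ is a sum of independent centered terms bounded by
$2\sqrt{\varkappa(t)\bar\varkappa}$, with total variance at most
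$\a^2\varkappa(t)$. Put $q=2\z$ and $y=(\a^2q\varkappa(t))^{-1/2}$. By assumption
$y\ge1$ and $2qy\sqrt{\varkappa(t)\bar\varkappa}\le1$. The inequality
$e^x\le1+x+x^2$ for $|x|\le1$ gives $\E e^{qy|g(t)|}\le2e^q$. Also
$R(x)\le y^{-2}e^{y|x|}$. Hence $(\E R(g(t))^q)^{1/q}\le4\a^2q\varkappa(t)$. By
Minkowski's integral inequality and Markov's inequality, with probability at least
$1-e^{-\z}$,
\[
\|R(g)\|_{L^2(\mu^*)}\le\varrho:=14\,\a^2\z\,\s,
\qquad\text{where}\quad\varrho\sqrt{\bar\varkappa}\le0.1\enspace.
\]

For $v=\bPsi^\top(\btheta-\btheta_1)$ we have
$\sum_iK(T_i)v(T_i)=\int v(1+g)\,d\mu^*$. Therefore
\[
L(\btheta)-L(\btheta_1)=-\int vR(g)\,d\mu^*-\int e^gR(v)\,d\mu^*\enspace.
\]
Let $\|D_n(\btheta-\btheta_1)\|=\|v\|_{L^2(\mu^*)}=x:=9\varrho$. Then
$|v|\le x\sqrt{\bar\varkappa}\le1$, so $R(v)\ge v^2/e$. Where $g<-1$ we have
$R(g)\ge1/e$, so $\mu^*(g<-1)\le e^2\varrho^2$. Thus
\[
\int e^gR(v)\,d\mu^*\ge e^{-2}x^2(1-e^2\bar\varkappa\varrho^2)\ge x^2/8\enspace.
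\]
On this ellipsoid $L(\btheta)-L(\btheta_1)\le x^2/9-x^2/8<0$. By concavity, $L$
attains its maximum inside it.

\textbf{Theorem \ref{theorem:vector} is proved.}
\end{proof}

\subsection{Optimality Result}

\begin{theorem}\label{theorem:lower}
Assume (\ref{eq:osc}).
\begin{enumerate}
\item Let $\beta=0$ and $p\ge C\log N$, and let (\ref{eq:size}) hold with
$\z=\log N$. With probability at least $c$,
$\|D_n(\tilde\btheta-\btheta^*)-\bxi\|\ge cp/\sqrt N$. With probability at least
$c$, the left side of (\ref{eq:fisher}) is at least $cp/N$.
\item If $p>8A^2N$, then with probability at least $1/2$ the estimator does not
exist.
\end{enumerate}
\end{theorem}

\begin{remark}
So only logarithms can be gained in the term $p\,\ell^{5/2}/N$ of
(\ref{eq:fisher}), in the range of $p$ there, and in the polynomial remainder of
theorem \ref{theorem:vector}. For $\sqrt N\ll p\ll N/\log^5N$ the expansion of the
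vector fails, while the expansion at the point holds.
\end{remark}

\begin{proof}
1. Let $|t|\le1/2$. By (\ref{eq:osc}), $N/n\le A$. Lemma \ref{lemma:poly} gives
\[
\E g(t)^2\ge\frac{\K(t,t)}{AN}-\frac1n\ge\frac{cp}N,\qquad
\E g(t)^4\le C\Big(\frac pN\Big)^2\enspace.
\]
By the Paley--Zygmund inequality, $Y(t)=\min(g(t)^2,p/N)$ has mean at least
$cp/N$. Since $Y\le p/N$, any fixed weighted average of $Y$ over
$[-\frac12,\frac12]$ exceeds $cp/N$ with probability at least $c$. We may intersect
this event with $\Omega(\log N)$.

Now $\btheta^*=\btheta^\bullet$, and $u=u_0$ satisfies
\begin{equation}\label{eq:moment}
\int q\,(e^u-1-g)\,d\mu=0\quad(q\in\Pol_p),\qquad e^u-1-g=R(u)+(u-g)\enspace.
\end{equation}
The function $\min(x^2,|x|)$ is $2$-Lipschitz and at most $eR(x)$. Hence
$Y\le3R(u)+2|u-g|$. Taking $q=1$ gives
\[
\int Y\,d\mu\le5\int|u-g|\,d\mu
\le CN^{-1/2}\|D_n(\tilde\btheta-\btheta^*)-\bxi\|\enspace,
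\]
which proves the first claim.

Next take $q=(1-t^2)^m$ with $m=\lceil15\log N\rceil$. We have
$\int e^ud\mu\le C$ and $\|g\|_\infty\le Cp^2$. So the region $|t|>1/2$
contributes at most $N^{-2}$ to the integral in (\ref{eq:moment}), and
\[
\int_{-1/2}^{1/2}qY\,d\mu\le5\int_{-1/2}^{1/2}q\,|u-g|\,d\mu+3N^{-2}\enspace.
\]
Dividing by $\int_{-1/2}^{1/2}q\,d\mu\ge c/\sqrt m$ proves the second claim.

2. With probability at least $1/2$, the window holds at most $4A^2N<p/2$
observations. Then $u=a-\gamma\prod_{|T_i|\le1}(t-T_i)^2$ lies in $\Pol_p$, and
$Q_0(u)\to a\,\mu_n[-1,1]$ as $\gamma\to\infty$. So $Q_0$ is unbounded if the
window is not empty. If it is empty, the supremum $0$ is not attained.

\textbf{Theorem \ref{theorem:lower} is proved.}
\end{proof}

\section{Checking Conditions}\label{section:check}

Assume (\ref{eq:osc}) and (\ref{eq:size}). A constant $c_1=c_1(A)\le1$, fixed in
lemma \ref{lemma:repr}, separates two cases.

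\emph{Low degree:} $p^2\ell\le c_1N$. Put $B=E=\varnothing$ and $M=\ell$.

\emph{High degree:} $p^2\ell>c_1N$. Put
$M=\lceil30p^2\ell^2/(c_1N)\rceil\ge30\ell$, and let $k$ be the largest power of
two with $8kM\le p$. By (\ref{eq:size}), $k\ge16$. With $\alpha=e^{-41}/2$, put
\[
B=\{\sigma<\alpha/k\},\qquad E=\{\sigma<4/k\}\enspace.
\]
Then $E\subset\{|t|>0.9\}$, and
\begin{equation}\label{eq:scales}
\frac1k\le\frac{16M}p\le\frac{Cp\,\ell^2}N,\qquad
\mu(E)\le\frac C{k^2}\le\frac{C\eps^2}\ell,\qquad
\frac{M\ell}N\le\frac{C\eps^2}{\ell^2}\enspace.
\end{equation}

In both cases $\sigma_*=\inf_{t\notin B}\bar\sigma(t)$ satisfies
\begin{equation}\label{eq:sigma}
p\ell/(N\sigma_*)\le c_1\enspace.
\end{equation}
For high degree this holds because the left side is at most
$c_1/(240\alpha\ell)$ and $\ell$ is large.

\subsection{The Event $\Omega(\z)$}

Let $\nu$ be the restriction of $\mu_n-\mu$ to the complement of $B$. Let $n_E$ be
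the number of points $T_i$ in $E$.

\begin{lemma}\label{lemma:noise}
On an event $\Omega(\z)$ of probability at least $1-e^{-\z}$, the following hold.
\begin{enumerate}
\item We have $\mu_n[-1,1]\le C$ and $n_E\ell/N\le C\eps^2$. The points
$T_i\in[-1,1]$ are at distance at least $\Delta=e^{-10\ell}$ from each other and
from $\pm1$.
\item For $0\le m<m'\le2p$ and $|t|\le1$,
\[
\Big|\sum_{m\le j<m'}P_j(t)\int P_j\,d\nu\Big|
\le C\sqrt{\frac{(m'-m)\ell}{N\bar\sigma(t)}}\enspace.
\]
\item For high degree and $t\in I$,
\[
\Big|\int_B\K(t,s)\,d(\mu_n-\mu)(s)\Big|
\le C\Big(\sqrt{\frac\ell{kN}}+\frac{\sqrt p\,\ell}N\Big)\enspace.
\]
\end{enumerate}
The constants in 2 and 3 do not depend on $c_1$.
\end{lemma}

\begin{proof}
For a fixed bounded $\varphi$, Bernstein's inequality gives, with probability at
least $1-2e^{-20\ell}$,
\[
\Big|\int\varphi\,d(\mu_n-\mu)\Big|
\le C\Big(\|\varphi\|_{L^2(\mu)}\sqrt{\ell/N}+\|\varphi\|_\infty\,\ell/N\Big)\enspace.
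\]
Taking $\varphi=1$ bounds the total mass. For high degree, $\varphi=\mathbf 1_E$
gives $n_E\le C(N/k^2+\ell)$, and (\ref{eq:scales}) applies. The density of $T_i$
on $[-1,1]$ is at most $A^2N/n$. So separation fails with probability at most
$CN^2\Delta$.

For part 2 at a fixed $t$, lemma \ref{lemma:poly} gives
\[
\|\varphi\|^2_{L^2(\mu)}\le\frac{C(m'-m)}{\bar\sigma(t)},\qquad
\|\varphi\|_\infty\le\frac{C(m'-m)}{\sqrt{\bar\sigma(t)\sigma_*}}\enspace.
\]
By (\ref{eq:sigma}), both terms of Bernstein's bound are of the required size. For
part 3 the same lemma gives $\|\varphi\|^2_{L^2(\mu)}\le C/k$ and
$\|\varphi\|_\infty\le C\sqrt p$.

Take a union bound over $m$, $m'$ and a grid of mesh $N^{-10}$. The total failure
probability is at most $Ce^{-8\ell}\le e^{-\z}$. The polynomials in parts 2 and 3
are bounded by $Cp^2$, so their derivatives are at most $Cp^4$. Also
$\bar\sigma^2\ge N^{-2}$ is $2$-Lipschitz. The bounds therefore extend from the
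grid to all $t$.

\textbf{Lemma \ref{lemma:noise} is proved.}
\end{proof}

\subsection{Representation Condition $(\mathcal R)$}

\begin{lemma}\label{lemma:repr}
On $\Omega(\z)$, condition $(\mathcal R)$ holds for $|\lambda|\le\lambda_0$, with
$\rho=1-\chi+\chi\mathbf 1_B$. Here $\chi\in\Pol_p$, $0\le\chi\le1$, $\chi(0)=1$
and $|g^\pm|\le N\chi$. For all $q\in\Pol_p$,
\begin{equation}\label{eq:cutoff}
\|q\|_\infty\le2e^{80M}\|\chi q\|_\infty,\qquad
|\chi q|\le N^{-30}\|\chi q\|_\infty\ \text{ on }B\enspace.
\end{equation}
\end{lemma}

\begin{proof}
Lemmas \ref{lemma:noise} and \ref{lemma:poly} give $|g(0)|\le C\sqrt{p\ell/N}$ and
$\lambda_0\le C\sqrt{\ell/(pN)}$. Put
$G_m=\sum_{j<m}P_j\cdot\big(\int P_j\,d\nu+\lambda P_j(0)\big)$. By the same
lemmas,
\begin{equation}\label{eq:bands}
|G_{m'}-G_m|\le C_*\sqrt{\frac{(m'-m)\ell}{N\bar\sigma}},
\qquad0\le m<m'\le2p\enspace,
\end{equation}
with $C_*\ge1$ independent of $c_1$. We fix $c_1=1/(800C_*^2)$.

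For low degree take $\chi=1$ and $g^\pm=G_p=g+\lambda\K(\cdot,0)$. All claims
follow from (\ref{eq:bands}), (\ref{eq:sigma}) and
$\int\bar\sigma^{-2}dt\le C\ell$. From now on the degree is high.

\emph{Polynomial cutoffs.} For $t=\cos\vartheta$ and $j=1,2,4,\dots,k$, let
$F_j(t)=(\sin j\vartheta/(j\sin\vartheta))^2$. This is a polynomial of degree
$2j-2$. We have $F_1=1$ and $F_{2j}=F_j\cos^2j\vartheta$. Hence $F_j$ decreases in
$j$, $1-j^2\sigma^2\le F_j\le(j\sigma)^{-2}$, and $F_k(0)=0$. Put
\[
\chi_j=\sum_{i=0}^M\binom{2M}iF_j^i(1-F_j)^{2M-i}\enspace.
\]
This binomial probability has degree at most $m_j:=4jM\le p/2$, and
\[
0=\chi_1\le\chi_2\le\dots\le\chi_k\le1,\qquad
\chi_j\le(2j\sigma)^{2M},\qquad1-\chi_j\le\Big(\frac2{j\sigma}\Big)^{2M}\enspace.
\]
Let $\chi=\chi_k$, and $\omega_j=\chi_j-\chi_{j/2}\ge0$ for $j\ge2$. Then
$\sum\omega_j=\chi$ and $\chi(0)=1$. Moreover $1-\chi\le N^{-30}$ off $E$,
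$\chi\le e^{-82M}$ on $B$, and $\omega_j\le N^{-30}$ where $\sigma\ge8/j$.

Apply (\ref{eq:growth}), rescaled to the interval $[-1,1]\setminus E$, on which
$\chi\ge1/2$. It gives
\[
\|q\|_\infty\le2\Big(\frac{1+4/k}{1-4/k}\Big)^{p/2}\|\chi q\|_\infty
\le2e^{5p/k}\|\chi q\|_\infty\enspace.
\]
Since $p\le16kM$, both parts of (\ref{eq:cutoff}) follow.

\emph{The two polynomials.} Define
\[
g^\pm=\sum_j\omega_j\,G_{p\pm m_j}\enspace.
\]
Then $g^-\in\Pol_p$. For $q\in\Pol_p$ we have $q\omega_j\in\Pol_{p+m_j}$, so
\[
\int qg^+d\mu=\int q\chi\,d\nu+\lambda q(0)\enspace.
\]
This is part 1 of $(\mathcal R)$. By (\ref{eq:bands}),
$|g^\pm|\le C_*\chi\sqrt{2p\ell/(N\bar\sigma)}$. This is at most $N\chi$
everywhere, and at most $\chi/20$ off $B$ by (\ref{eq:sigma}). Together with
(\ref{eq:scales}), it proves part 2. It also gives
$\int(g^-)^4d\mu\le Cp^2\ell^3/N^2$, and $(g^-)^2\le Cp\ell/N$ on $I$.

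Since $\sum\omega_j\le1$ and $\int\omega_j\bar\sigma^{-1}dt\le C/j$,
\[
\int(g^+-g^-)^2d\mu\le\sum_j\int\omega_j(G_{p+m_j}-G_{p-m_j})^2d\mu
\le C\sum_j\frac{m_j\ell}{jN}\le\frac{CM\ell^2}N\le C\eps^2\enspace.
\]
On $I$ we have $1-\chi_8\le N^{-30}$, and $m_j\le32M$ for $j\le8$. So
$|g^\pm-G_p|\le C\sqrt{M\ell/N}\le C\eps/\ell$ there. Finally, part 3 of lemma
\ref{lemma:noise} and (\ref{eq:scales}) give
$|G_p-g-\lambda\K(\cdot,0)|\le C\eps/\ell$ on $I$. This proves part 3.

\textbf{Lemma \ref{lemma:repr} is proved.}
\end{proof}

\subsection{Growth Condition $(\mathcal G)$}

\begin{lemma}\label{lemma:growth}
On $\Omega(\z)$, condition $(\mathcal G)$ holds for $|\lambda|\le\lambda_0$. In
addition, $u=u_\lambda$ satisfies
\begin{equation}\label{eq:apriori}
\begin{gathered}
\int e^{u+b}d\mu\le C,\qquad\|u\|_\infty\le e^{CM}\enspace,\\
\|\chi u\|_\infty\le N^4,\qquad\int|u|\,d|r_0|\le N^4\enspace.
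\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
For any $u\in\Pol_p$ put
\[
X=\int\rho|u|\,d\mu_n+\int\chi|u|\,d\mu,\qquad Y=\int e^{u+b}d\mu,
\qquad\bar u=\|u_+\|_\infty\enspace.
\]
By (\ref{eq:markov}), $\|\chi u\|_\infty\le Cp^2X$. So (\ref{eq:cutoff}) gives
$\|u\|_\infty\le Cp^2e^{80M}X$ and $\int_B(\chi+|g^+|)|u|\,d\mu\le X/4$.

The measure $\tau-g^+\mathbf 1_B\mu$ has mass at most $C$, and it dominates
$\rho\mu_n+\frac12\chi(1-\mathbf 1_B)\mu$. Writing $u=2u_+-|u|$, we get
\[
Q_\lambda(u)=\int u\,d\tau-Y\le C\bar u-X/4-Y\enspace.
\]
By (\ref{eq:markov}), $u\ge\max u-1$ on an interval of length
$(1+p^2\|u\|_\infty)^{-1}$. Therefore $\bar u\le CM+\log(1+X)+\log(1+Y)$, and
\[
Q_\lambda(u)\le CM-X/8-Y/2\enspace.
\]

Since $X$ is a norm on $\Pol_p$, the maximum is attained. As $Q_\lambda(0)\ge-C$,
the maximizer has $X+Y\le CM$, and so $\bar u\le CM$. Equation (\ref{eq:r0}) with
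$q=1$ improves this to $Y\le C$. Next, $\|u\|_\infty\le e^{CM}$ and
$\|\chi u\|_\infty\le Cp^2M\le CN^3$. Since $\rho+\chi\ge1$,
\[
\int|u|\,d|r_0|\le\bar uY+C+X+C\|\chi u\|_\infty\le N^4\enspace.
\]
On $I$ we have $|u|\le2N^4$, and Markov's inequality on $I$ gives
$|u|+|u'|\le N^7$. On $B$, $|g^+u|\le N|\chi u|\le N^{-25}$.

\textbf{Lemma \ref{lemma:growth} is proved.}
\end{proof}

\subsection{Edge Condition $(\mathcal E)$}

\begin{lemma}\label{lemma:edge}
On $\Omega(\z)$, condition $(\mathcal E)$ holds for $|\lambda|\le\lambda_0$.
\end{lemma}

\begin{remark}
The proof of lemma \ref{lemma:growth} allows $u(T_i)$ to be of order $M$, which is
too large for a direct estimate. We show that the fitted density compensates each
such value, up to an average error of order $\ell$.
\end{remark}

\begin{proof}
For low degree $\rho=0$. Let the degree be high and $u=u_\lambda$. Equation
(\ref{eq:r0}) with $q=1-\chi$ gives
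\[
\int\rho\,d|r_0|\le2\int(1-\chi)\,d\mu_n+CN^{-30}\le\frac{2n_E}N+CN^{-30}
\le C\eps^2\enspace.
\]

For an observation $T\in E$ put $m_T=K(T)/N\le1/N$. Let $\delta=\Delta/(4p)$, and
consider a circle $\Gamma_T$ with center $T$ and radius
$\varrho\in[\delta,2\delta]$. The intervals $U_T=(T-\varrho,T+\varrho)$ are
disjoint and lie in $[-1,1]$. Each contains no atom of $r_0$ other than $T$. Put
\[
S_T^+=\max\big(1,\max_{\Gamma_T}|u|\big),\qquad
S_T^-=\max\big(1,\min_{\Gamma_T}|u|\big)\enspace.
\]

\emph{Step 1: the radii can be chosen so that}
\begin{equation}\label{eq:radii}
\sum_{T\in E}\log(S_T^+/S_T^-)\le C(n_E+M)\enspace.
\end{equation}
By symmetry consider only $T>0$. The disjoint discs $|\zeta-T|<\Delta/2$ lie in
$Z=\{|\zeta-1|\le17/k^2\}$. If $|u|\le1$ on $Z$, the corresponding terms vanish.

Otherwise take $\zeta_0\in Z$ with $|u(\zeta_0)|>1$. By (\ref{eq:growth}) and
(\ref{eq:apriori}), $\log|u|\le CM+Cp/k\le CM$ on $|\zeta-\zeta_0|\le68/k^2$.
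Jensen's formula shows that $u$ has at most $CM$ zeros in the concentric disc of
half the radius, which contains $Z$.

A zero at distance $y$ from $T$ contributes at most
$\log((\varrho+y)/|\varrho-y|)$ to $\log(\max_{\Gamma_T}|u|/\min_{\Gamma_T}|u|)$.
The mean of this over $\varrho\in[\delta,2\delta]$ is at most $C\min(1,\delta/y)$.
The zeros with $y\ge\Delta/2$ thus contribute at most $C$ in total. So for some
$\varrho$ we have $\log(S_T^+/S_T^-)\le C(1+n_T)$, where $n_T$ counts the zeros
with $y<\Delta/2$. Summing over $T$ proves (\ref{eq:radii}).

\emph{Step 2: the height of a spike satisfies}
\begin{equation}\label{eq:height}
u_+(T)\le\tfrac12\log S_T^++C\ell\enspace.
\end{equation}
Cauchy's estimate gives $|u''|\le8S_T^+/\varrho^2$ for $|t-T|\le\varrho/2$. Hence
$u(T+x)+u(T-x)\ge2u(T)-2$ for $0\le x\le\varrho/(2\sqrt{S_T^+})$. By convexity of
the exponential,
\[
C\ge\int_{U_T}e^u\,dt\ge\varrho\,(S_T^+)^{-1/2}e^{u(T)-1}\enspace.
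\]
As $\log(1/\varrho)\le C\ell$, this proves (\ref{eq:height}).

\emph{Step 3: the fitted density satisfies}
\begin{equation}\label{eq:entropy}
\int_{U_T}u_+e^{u+b}d\mu\ge\tfrac12m_T\log S_T^--C\ell/N\enspace.
\end{equation}
This is trivial if $S_T^-\le N^5$. Otherwise put $s=(N^5/S_T^-)^{1/2}<1$. Apply
(\ref{eq:r0}) to $(u(t)-u(\zeta))/(t-\zeta)$. For nonreal $\zeta\in\Gamma_T$ it
gives
\[
\Big|\int\frac{dr_0(t)}{\zeta-t}\Big|
=\frac1{|u(\zeta)|}\Big|\int\frac{u\,dr_0}{\zeta-t}\Big|
\le\frac{s^2}{N|\Im\zeta|}\enspace.
\]
Let $\psi(\zeta)=1-(\zeta-T)^2/\varrho^2$, so that $|\psi|=2|\Im\zeta|/\varrho$ on
$\Gamma_T$. Cauchy's formula and Fubini's theorem give, for $j=0,2$,
\[
\Big|\int_{U_T}\psi(t)(t-T)^jdr_0\Big|
=\Big|\frac1{2\pi i}\oint_{\Gamma_T}\psi(\zeta)(\zeta-T)^j
\int\frac{dr_0(t)}{\zeta-t}\,d\zeta\Big|\le\frac{2s^2}N\enspace.
\]
So the positive measure $\pi_T=\psi e^{u+b}\mu$ on $U_T$ satisfies
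\[
|\pi_T(U_T)-m_T|\le\frac{2s^2}N,\qquad\int(t-T)^2d\pi_T\le\frac{2s^2}N\enspace.
\]
Put $y(t)=-\log(Ns)-(t-T)^2/s^2$, so that $\int_{\R}e^y\,dt=\sqrt\pi/N$. The
inequality $(u-y)e^u\ge-e^y$ yields
\[
\int u\,d\pi_T\ge-\pi_T(U_T)\log(Ns)-\frac CN\ge-m_T\log(Ns)-\frac{C\ell}N\enspace.
\]
The last step uses $s^2|\log(Ns)|\le C\ell$. Since $u_+\ge\psi u$ on $U_T$ and
$-\log(Ns)=\frac12\log S_T^--\frac72\log N$, we obtain (\ref{eq:entropy}).

\emph{Step 4: summation.} The three steps, lemma \ref{lemma:noise} and
(\ref{eq:scales}) give
\begin{equation}\label{eq:cancel}
\sum_{T\in E}\Big(m_Tu_+(T)-\int_{U_T}u_+e^{u+b}d\mu\Big)_+
\le\frac{C(n_E\ell+M)}N\le C\eps^2\enspace.
\end{equation}
Let $\phi$ be as in $(\mathcal E)$, and put $\phi_1=\phi(1-\chi)$. This function
has values in $[0,1]$, vanishes at $0$, and is $2p^2$-Lipschitz. We discard three
small terms from $\int\phi\rho u\,dr_0$.
\begin{itemize}
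\item Replacing $\phi\rho$ by $\phi_1$ costs $CN^{-26}$, by (\ref{eq:cutoff}) and
(\ref{eq:apriori}).
\item The observations outside $E$ contribute at most $CN^{-26}$.
\item The integral of $\phi_1u_-e^{u+b}$ against $\mu$ is at most
$C\int(1-\chi)\,d\mu\le C\eps^2$.
\end{itemize}
Therefore
\[
\int\phi\rho u\,dr_0\ge\sum_{T\in E}
\Big(\int_{U_T}\phi_1u_+e^{u+b}d\mu-\phi_1(T)m_Tu_+(T)\Big)-C\eps^2\enspace.
\]
Replacing $\phi_1$ by $\phi_1(T)$ on each $U_T$ costs at most
$2p^2\Delta N^4\le\eps^2$ in total. Now (\ref{eq:cancel}) gives $(\mathcal E)$.

\textbf{Lemma \ref{lemma:edge} is proved.}
\end{proof}

\appendix

\section{Technical Results}

\subsection{Facts about Polynomials}

Let $q$ be a real polynomial of degree at most $m$, $m\ge1$. We use Markov's
inequality and its immediate consequence,
\begin{equation}\label{eq:markov}
\|q'\|_\infty\le m^2\|q\|_\infty,\qquad\|q\|_\infty\le4m^2\int_{-1}^1|q|\,dt\enspace.
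\end{equation}
We also use Bernstein's growth bound
\begin{equation}\label{eq:growth}
|q(\zeta)|\le\|q\|_\infty\max_\pm\big|\zeta\pm\sqrt{\zeta^2-1}\big|^m,
\qquad\zeta\in\mathbb C\enspace.
\end{equation}

\begin{lemma}\label{lemma:poly}
Under (\ref{eq:osc}) the following hold.
\begin{enumerate}
\item $P_j^2\le C/\bar\sigma$ on $[-1,1]$ for $j\le2p$.
\item For $t\in I$, $|\K(t,s)|\le Cp$ if $|s|\le1$, and
$|\K(t,s)|\le C\bar\sigma(s)^{-1/2}$ if $0.8\le|s|\le1$.
\item $\K(t,t)\ge cp$ for $|t|\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The orthonormal Legendre polynomials satisfy $\tilde L_j^2\le C\min(j+1,1/\sigma)$
\cite[\S7.21 and Theorem 7.3.3]{Szego}. Korous' theorem
\cite[Theorem 7.1.3]{Szego} states that
$|P_j|\le C(|\tilde L_j|+|\tilde L_{j-1}|)$ on $[-1,1]$, with $C$ depending only
on the lower bound and the Lipschitz constant of $w$. This proves part 1, and part
2 for $|s|\le0.8$. For $|s|\ge0.8$ use the Christoffel--Darboux formula
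\[
(t-s)\K(t,s)=a_p\big(P_p(t)P_{p-1}(s)-P_{p-1}(t)P_p(s)\big),\qquad0<a_p\le1\enspace.
\]

For part 3 let $t=\cos\vartheta$ and
$q(s)=\sum_{j<p}\cos(j\vartheta)\cos(j\arccos s)$. Since
$\cos^2j\vartheta+\cos^2(j+1)\vartheta\ge1-|t|$, we have $q(t)\ge p/4$.
Orthogonality of the cosines gives $\int q^2d\mu\le A\pi q(t)$. Hence
$\K(t,t)\ge q(t)^2/\int q^2d\mu\ge cp$.

\textbf{Lemma \ref{lemma:poly} is proved.}
\end{proof}

\subsection{A Local Bound for Cauchy Transforms}

\begin{lemma}\label{lemma:cauchy}
Let $r$ be a finite real measure on $[-1,1]$, let
$H(\zeta)=\pi^{-1}\int(t-\zeta)^{-1}dr(t)$, and let $v$ be a real polynomial.
Suppose that for some $\delta>0$ and all nonreal $\zeta$ with $|\zeta|=3/4$,
\[
|\Im\zeta|^2|H(\zeta)|\le\delta,\qquad|\Im\zeta|^2|v(\zeta)H(\zeta)|\le\delta^2\enspace.
\]
Then for $|\gamma|\le A$, $|\zeta|\le2/3$ and $\Im\zeta>0$, with $\Pi_\zeta$ the
Poisson kernel,
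\[
|v(\zeta)H(\zeta)|\le C\Big(\delta+\int_I\Pi_\zeta|v|\,dt\Big)
\Big(\delta+\int_I\frac{|dr-\gamma v\,dt|}{|t-\zeta|}\Big)\enspace.
\]
\end{lemma}

\begin{remark}
The degree of $v$ does not enter. The function $\Theta$ below absorbs the growth of
$v$ off the real axis, whatever its rate. This is why the behaviour of the
estimator near $\pm1$ need not be known.
\end{remark}

\begin{proof}
Let $\Gamma$ be the circle $|\zeta|=3/4$ and $a(\zeta)=(9/16-\zeta^2)^2$. On
$\Gamma$ we have $|a|=\frac94|\Im\zeta|^2$. The function
$\operatorname{sign}(\Im\zeta)\log^+(|av|/\delta)$ is Lipschitz on $\Gamma$ and odd
under conjugation. Its harmonic extension $U$ to the disc therefore vanishes on
$I$, and a harmonic conjugate $\tilde U$ is continuous on the closed disc. Put
$\Theta=\exp(U+i\tilde U)$. Then $|\Theta|=1$ on $I$, and
\begin{gather*}
|av/\Theta|\le\delta\ \text{ on the upper arc},\qquad
|av\Theta|\le\delta\ \text{ on the lower arc}\enspace,\\
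|a\Theta H|\le\max\big(|aH|,\,|a|^2|vH|/\delta\big)\le C\delta
\ \text{ on both arcs}\enspace.
\end{gather*}

The function $|av/\Theta|$ is subharmonic in the upper half-disc. On its boundary
it is at most the continuous harmonic function $\delta+\int_I\Pi_\zeta|av|\,dt$.
As $|a|\le1$ on $I$,
\begin{equation}\label{eq:first}
|av/\Theta|(\zeta)\le\delta+\int_I\Pi_\zeta|v|\,dt\enspace.
\end{equation}

For real $t$, the residue theorem gives
\[
\frac1{2\pi i}\oint_\Gamma\frac{(a\Theta)(\zeta')\,d\zeta'}{(\zeta'-\zeta)(t-\zeta')}
=\frac{(a\Theta)(\zeta)-\mathbf 1_I(t)(a\Theta)(t)}{t-\zeta}\enspace.
\]
The integrand is bounded uniformly in $t$, because of the factor $a$. Integrating
against $dr/\pi$, we get
\[
(a\Theta H)(\zeta)=\frac1{2\pi i}\oint_\Gamma
\frac{(a\Theta H)(\zeta')}{\zeta'-\zeta}\,d\zeta'
+\frac1\pi\int_I\frac{a\Theta\,dr}{t-\zeta}\enspace.
\]
The contour integral is at most $C\delta$. In the last integral write
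$dr=\gamma v\,dt+(dr-\gamma v\,dt)$. Since $\Im\zeta>0$, the path in the first part
can be moved from $I$ to the lower arc, where $|av\Theta|\le\delta$. Hence
\begin{equation}\label{eq:second}
|a\Theta H|(\zeta)\le C\delta+\int_I\frac{|dr-\gamma v\,dt|}{|t-\zeta|}\enspace.
\end{equation}
Multiply (\ref{eq:first}) and (\ref{eq:second}), and use $|a(\zeta)|\ge c$ for
$|\zeta|\le2/3$.

\textbf{Lemma \ref{lemma:cauchy} is proved.}
\end{proof}

\end{document}
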